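# Separating Counting from Attention: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

C-RASP models the attention of a transformer as counting over the prefix. Altabaa, Schnabel, and Tomlinson (2026) showed that this abstraction can be exponentially costly: on a key-value retrieval task, one narrow softmax head succeeds, while C-RASP programs and uniform-attention transformers need exponential size. We give a shorter, self-contained proof of all three parts of their theorem, with no loss in any bound. Both lower bounds are cases of one inequality, obtained by splitting the last term off a prefix sum. The upper bound uses a head whose weight matrices are all multiples of the identity. Its analysis comes down to $2<e^2$, and its width is $m+1$ rather than $m+2$.

## 1 Introduction

The transformer (Vaswani et al., 2017) is often studied through abstractions that keep only some features of attention. A prominent example is C-RASP (Yang and Chiang, 2024), in which positions communicate only by counting. When size is ignored, C-RASP defines the same languages as a class of fixed-precision causal transformers (Yang et al., 2025). In their comparison of seven theories of transformers, Altabaa et al. (2026) prove that size cannot be ignored. Retrieving one of $2^m$ stored bits takes width linear in $m$ with softmax attention, but exponential size with counting or uniform attention.

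In this work, we simplify the proof of that theorem. The original proof is elementary and has three separate parts: an argument over the nodes of a C-RASP program, an induction over the layers of a transformer, and an exact evaluation of the attention weights of a purpose-built head.

Our proof uses two observations. First, at the query position a prefix sum is the query's own term plus an offset supplied by the database. A counting model is therefore a family of functions of the query indexed by its offsets, and both lower bounds follow by counting that family. Second, the query token has a zero in its value coordinate. Because of this zero, plain self-attention on the raw tokens already performs the retrieval, and only the sign of one sum has to be checked.

## 2 The Task & the Models

We use the task and models of Altabaa et al. (2026).

**Query-dependent retrieval.** Let $m\ge1$, $L=2^m$, and $\mathcal K=\{-1,+1\}^m$, and list the keys in a fixed order $k_1,\dots,k_L$. A *database* is a function $v:\mathcal K\to\{-1,+1\}$, and a *query* is a key $q\in\mathcal K$. The input consists of $L+1$ tokens in $\mathbb R^{m+1}$:
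$$
x_j=(k_j,v(k_j))\quad(1\le j\le L),\qquad x_{L+1}=(q,0).
$$
A model *solves the task* if it outputs $v(q)$ at position $L+1$ for all $v$ and $q$.

**C-RASP: prefix counts.** A program defines a finite list of Boolean and integer streams, each from the input and earlier streams. A *prefix-count node* has the form $\#[j\le i:P(j)]$, where $P$ is a Boolean stream. The remaining operations are token tests, constants, Boolean connectives, addition, subtraction, and comparison, and each acts within one position. We read a final value of true as $+1$ and false as $-1$.

**Uniform attention: prefix averages.** A $p$-bit activation is a number $2^{-f}z$, where $f$ is fixed and $z$ is an integer with $-2^{p-1}\le z<2^{p-1}$. For each coordinate $y$ of its value vectors, a causal uniform head returns
$$
\operatorname{round}\Big(\frac1i\sum_{j\le i}y(j)\Big)
$$
at position $i$. The average is exact, and the rounding map is arbitrary. Everything else in the transformer acts within one position. In a transformer of width $d$, the heads of each layer have at most $d$ value coordinates in total.

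**Softmax attention: content-dependent averages.** A causal softmax head with a residual connection replaces $x_i$ by
$$
x_i+\frac1{Z_i}\sum_{j\le i}e^{\langle W_Qx_i,\,W_Kx_j\rangle}\,W_OW_Vx_j,
$$
where $Z_i>0$ is the sum of the exponentials.

### 2.1 Additional Related Work

The ideas in our proof have precedents, which we credit here. None of the results below is used as a step.

**Communication bounds.** Lower bounds for retrieval go back to the pigeonhole bound for the Index problem (Kushilevitz and Nisan, 1997). Bhattamishra et al. (2024) apply it to recurrent models. Huang et al. (2024, Theorems 9 and 12) show that a fixed C-RASP program gives a one-way protocol with logarithmic communication.

**The context as a parameter.** Chen et al. (2024) convert a prompt into bias terms of a linear-attention transformer, and our offsets are the uniform-attention case of that conversion. Closest to our lower bound, Kozachinskiy et al. (2026) treat a summary of the prefix as the parameter of a classifier on the query. They then invoke a VC-dimension theorem, which allows real arithmetic but restricts the computation at each position. In the present discrete setting, it is enough to count the classifiers.

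**Retrieval by one head.** Attention with identity weights is the update rule of the modern Hopfield network (Ramsauer et al., 2021). Making one exponential outweigh all the others is a standard device, used there and by Bhattamishra et al. (2024). Kozachinskiy et al. (2026) use it to solve indexing in constant dimension, after embedding the indices on a circle.

## 3 Results

### 3.1 Main Separation Result

**Theorem 1** (Altabaa et al., 2026, Theorem 1). *For every $m\ge1$, the following hold for query-dependent retrieval with $L=2^m$ keys.*

1. *The task is solved by one causal softmax head of residual width $m+2$.*
2. *A C-RASP program that solves it, at any counting depth, has at least $L/\log_2(L+1)=\Omega(2^m/m)$ prefix-count nodes.*
3. *A causal uniform-attention transformer that solves it with depth $D$ and $p$-bit activations has width $d\ge 2^m/\big(D(p+m)\big)$.*

We prove the lower bounds first.

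### 3.2 C-RASP and Uniform Attention Bounds

A *$p$-bit prefix-sum program* is a finite list of lines. Line $t$ defines a number $z_t(i)$ at each position $i$ in one of two ways:

- A *local line* sets $z_t(i)=g_t\big(i,x_i,z_1(i),\dots,z_{t-1}(i)\big)$ for an arbitrary function $g_t$.
- A *sum line* sets $z_t(i)=\sum_{j\le i}z_u(j)$, where $u<t$ and $z_u$ takes values in a fixed set of $2^p$ consecutive integers.

The output is the last line at the last position.

**Proposition 2** (Counting offsets). *If a $p$-bit prefix-sum program with $s$ sum lines solves the task, then*
$$
2^L\le\big(L(2^p-1)+1\big)^s. \tag{1}
$$

*Proof.* At position $L+1$, each sum line reads
$$
z_t(L+1)=b_t+z_u(L+1),\qquad\text{where } b_t=\sum_{j\le L}z_u(j). \tag{2}
$$
Regard the $s$ offsets $b=(b_t)$ as constants. Then no line at position $L+1$ mentions another position, so these lines form a formula $F_b(q)$ in the query alone. Since no line looks ahead, the offsets depend only on the database, and we write $b=b(v)$.

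Solving the task means that $F_{b(v)}=v$ for every $v$. Thus all $2^L$ functions $\mathcal K\to\{-1,+1\}$ occur among the $F_b$. Each offset is a sum of $L$ terms from a fixed set of $2^p$ consecutive integers, so it has at most $L(2^p-1)+1$ possible values. This gives (1). ∎

*Proof of Theorem 1, parts 2 and 3.*

**C-RASP.** A prefix-count node is a sum line over values in $\{0,1\}$, and every other node is local. With $p=1$, inequality (1) is $2^L\le(L+1)^s$. Hence $s\ge L/\log_2(L+1)$.

**Uniform attention.** Each value coordinate $y$ needs one sum line, which adds the integers $2^fy(j)$. Rescaling, division by $i$, rounding, and the rest of the transformer are local. Thus $s\le Dd$. Since $L(2^p-1)+1\le2^{p+m}$, inequality (1) gives $2^m\le Dd(p+m)$. ∎

### 3.3 Content-Dependent Attention Upper Bound

**Proposition 3** (Identity weights suffice). *Apply one causal softmax head to the tokens in $\mathbb R^{m+1}$, with $W_Q=mI$ and $W_K=W_V=W_O=I$. Then the last coordinate at position $L+1$ has sign $v(q)$.*

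*Proof.* Because $x_{L+1}=(q,0)$ ends in zero, its score against the item with key $k$ is $m\langle q,k\rangle$. For the same reason, the query token adds nothing to the last coordinate, either through attention or through the residual connection. That coordinate is therefore
$$
o=\frac1{Z_{L+1}}\sum_{k\in\mathcal K}e^{m\langle q,k\rangle}\,v(k).
$$
The term $k=q$ of the sum is $e^{m^2}v(q)$. Every other key has $\langle q,k\rangle\le m-2$, so the remaining terms have total magnitude at most
$$
2^me^{m(m-2)}=(2/e^2)^m\,e^{m^2}<e^{m^2}.
$$
Hence $o$ has sign $v(q)$. ∎

Adding an unused coordinate gives part 1, and Theorem 1 is proved.

**Remark (margin, precision, and score size).** Outside the statement of the theorem, Altabaa et al. record three further properties of their head: margin $1/4$, precision $O(\log m)$, and scores of magnitude at most $\frac m2\ln(3m)$. All three are available at width $m+1$.

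Let $\delta$ be the total weight of the non-matching items divided by the weight of the matching item. The query token has the same weight as the match, so
$$
v(q)\,o\ge\frac{1-\delta}{2+\delta},
$$
which exceeds $1/4$ whenever $\delta<2/5$. The proof above gives $\delta\le2/e^2<2/5$. Rounding $o$ to the nearest multiple of $1/4$ therefore preserves its sign. All parameters lie in $\{0,1,m\}$ and all activations have magnitude at most $m+1$, so $O(\log m)$ bits suffice.

Our scores are of order $m^2$. To obtain the smaller scores, take $W_Q=\frac12\ln(3m)\operatorname{diag}(1,\dots,1,0)$ and use the binomial computation of Altabaa et al.:
$$
\delta=\sum_{t=1}^m\binom mt(3m)^{-t}=\Big(1+\frac1{3m}\Big)^m-1<e^{1/3}-1<\frac25 .
$$

## 4 Discussion

**What has been removed.** The lower bounds in both proofs rest on the same count of $2^L$ databases. The savings are in the steps around that count and in the upper bound.

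| Step | Altabaa et al. (2026) | This proof |
|---|---|---|
| The query sees only the sums | An argument over ordered nodes, then an induction over layers | The substitution (2) |
| The sums encode the database | Injectivity by contradiction, once per model | The correctness condition $F_{b(v)}=v$ |
| Counting | Once per model | Once, with C-RASP as the case $p=1$ |
| Building the head | Coordinate projections and a spare output coordinate | Multiples of the identity |
| Analyzing the head | Hamming spheres, the binomial theorem, the normalizer, and a limit estimate for $e^{1/3}$ | $2<e^2$ |

The lower bounds can also be derived by simulating each model with a recurrent machine, turning the machine into a protocol as in Bhattamishra et al. (2024), and applying the Index bound. Proposition 2 needs neither the recurrent simulation nor the protocol.

**What the proof covers.** Local lines are arbitrary and may read the position. The lower bounds therefore allow any feedforward blocks, layer normalization, and absolute positional encodings. Proposition 3 does not use the order of the items, so it also holds for shuffled databases.

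**Whether a longer proof could give more.** For C-RASP, it could improve only lower-order terms. Appendix A, which is not needed for Theorem 1, gives a program with $(1+o(1))2^m/m$ prefix-count nodes.

## 5 Conclusion

The separation between counting and content-dependent attention follows from viewing each model as a function of its query. With prefix sums, the database can adjust that function only through a list of bounded offsets, and the list must be exponentially long to reach every function on the keys. With softmax attention, each item contributes its own term, and the matching term decides the sign.

## Appendix A. The C-RASP Bound Is Asymptotically Exact

Altabaa et al. (2026) solve the task with $L$ prefix-count nodes. Classical coin-weighing designs recover $L$ bits from $(2+o(1))L/\log_2L$ subset sums (Lindström, 1965; Cantor and Mills, 1966), and so come within a factor of $2+o(1)$ of part 2. A second level of counting removes this factor.

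**Proposition 4** (Matching upper bound). *The task is solved by a C-RASP program of counting depth at most two with $(1+o(1))2^m/m$ prefix-count nodes.*

*Proof.* For fixed $m$, tokens and counts have finitely many possible values. Any predicate of the current token and the current values of earlier count nodes is thus a Boolean combination of token tests and comparisons with constants, and costs no further count node. Because the key order is fixed, each token also identifies its position.

Choose an integer $1\le w\le m$, put $T=2^w$, and divide the database into $L/T$ blocks of $T$ consecutive positions.

**Buffers.** For each residue $a$ modulo $2T$, let $A_a$ count the items of value $+1$ at positions congruent to $a$. For $1\le j\le L$, let $y_j$ be the parity of $A_{j\bmod 2T}(j)$, and put $y_j=0$ for $j\le0$. Then $v(k_j)=+1$ exactly when $y_j\ne y_{j-2T}$. It therefore suffices to recover every $y_j$ at the query position.

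The count $A_{j\bmod2T}$ does not change at positions $j+1,\dots,j+2T-1$. So $y_j$ can be read throughout the block that follows the block of $j$. If $j$ is in the last block, $y_j$ can be read at the query position.

**Storage.** Split every block but the last into $\lceil T/w\rceil$ groups of at most $w$ positions. The bits $y_j$ of a group spell an integer $N$ with $0\le N<T$. Give the group one node, which counts the predicate "this position is among the first $N$ positions of the block after the group's block." This predicate depends only on the current token and the buffers. At the query position the node equals $N$, which reveals the group's bits.

The answer $v(q)$ is now a predicate of the query token and the final counts.

**Size.** The number of count nodes is at most
$$
2T+\frac LT\Big\lceil\frac Tw\Big\rceil\le2T+\frac Lw+\frac LT .
$$
For $m\ge7$, take $w=m-\lceil2\log_2m\rceil$. Then $T\le L/m^2$ and $L/T\le2m^2$, so the total is $(1+o(1))L/m$. ∎
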